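# ON TOTAL SCALED-GRADIENT VARIATION DENOISING: A SHORT COMMON PROOF OF EDGE AND CORNER CONTRAST PRESERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Su and Zhang proved two contrast preservation theorems for the total scaled-gradient variation (TSGV) model with $\mathscr L^p$ fidelity, $p\in[1,+\infty)$. Under three assumptions on the scaling function, and for regularization parameters below explicit thresholds, a disk image and a corner image realize the infimum of the energy over prescribed classes of smoothings with symmetric transition profiles. We prove both theorems by one short argument, with the same assumptions, classes and thresholds. As a function of the distance to the half-height curve of a smoothing, an exact derivative bounds the whole energy density from below, and one integration gives the energy estimate. No tangent lines or cones, integration by parts, or monotonicity analysis of auxiliary energy bounds are needed.

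**Keywords.** Image denoising; high-order method; total scaled-gradient variation; contrast preservation; distance function.

**AMS subject classifications.** 68U10; 94A08.

## 1. Introduction

Variational denoising estimates an image from an observation $f:\Omega\to\mathbb R$, $\Omega\subset\mathbb R^2$, by minimizing the sum of a regularizer and a fidelity term. A basic test of such a model is whether it leaves a clean object with a sharp boundary unchanged. The total variation model of Rudin, Osher and Fatemi [7] allows jumps, but it lowers their height [4] and rounds corners [1].

Several high-order models behave better. Zhu and Chan [12] studied the mean curvature model

$$\min_u\ \lambda\int_\Omega\Big|\nabla\cdot\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}\Big|\,\mathrm dx\mathrm dy+\frac12\int_\Omega|u-f|^2\,\mathrm dx\mathrm dy .$$

They showed that, for small $\lambda$, a disk and a corner have no more energy than the members of certain families of smoothings. This analysis was adapted to Gaussian curvature in [2] and to the Weingarten map in [11]. Wu, Su and Zhang [10] then introduced the TSGV framework, which contains the Weingarten map model. For symmetric transition profiles, they established edge and corner contrast preservation for a class of scaling functions and every $p\in[1,+\infty)$ [10, Theorems 3.1 and 3.2]. These two theorems are our subject.

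The proof in [10] treats the disk and the corner separately. For each, it estimates the regularizer by integration by parts, estimates the fidelity term by tangent lines or a tangent cone, and shows that an auxiliary function of the maximal slope is decreasing. Recently, Su [8] analyzed a different regularizer, the Gauss-map variation, along general $C^2$ boundaries. That work uses tubular coordinates and cancels the curvature in the area element by symmetry, but retains the tangent lines and the auxiliary function. Its result for corners [8, Theorem 4.6] concerns the limit in which the rounding radius vanishes, whereas the corner theorem of [10] requires an inequality at every admissible radius.

We reprove the two theorems of [10], under their original hypotheses, from the following observations.

- Both classes of smoothings consist of functions of the distance to a convex set, which is a point or a quadrant. One calculation therefore covers both.
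- The datum takes only the values $0$ and $h$, so $|g-f|\ge\min\{g,h-g\}$ for each smoothing $g$. The position of the jump of $f$ plays no part in the lower bound.
- The sum of the regularization and fidelity densities dominates an exact derivative. This step adapts the device of Modica and Mortola [5, 6] from the theory of phase transitions.

Section 2 recalls the model and the comparison classes. Section 3 contains the proof, which uses only calculus and bounded convergence, and compares it with the earlier ones. Section 4 gives a brief conclusion.

## 2. The TSGV model and the two classes of comparison images

The setting is that of [10]. For $\lambda>0$ and $p\in[1,+\infty)$, the energy is

$$E(u)=\lambda\mathcal R(u)+\frac1p\int_\Omega|u-f|^p\,\mathrm dx\mathrm dy,\qquad \mathcal R(u)=\int_\Omega\|\mathrm H_\psi(u)\|_{\mathrm F}\,\mathrm dx\mathrm dy, \tag{2.1}$$

where $\mathrm H_\psi(u)=\nabla(\psi(|\nabla u|)\nabla u)$ and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. With $\varphi(s)=s\psi(s)$, the hypotheses on the scaling function are:

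- Assumption A1: $\psi\in C^1([0,+\infty))$ is positive and decreasing;
- Assumption A2: $\varphi'>0$ on $[0,+\infty)$, and $\varphi(s)\to1$ as $s\to+\infty$;
- Assumption A3: $s^2\varphi'(s)$ and $s^2\psi'(s)$ have finite limits as $s\to+\infty$.

Fix $h,R>0$. The disk image is

$$f_1=h\chi_{B(0,R)}\quad\text{on }\Omega_1=(-2R,2R)^2 .$$

Its comparison class $\mathscr A_1$ consists of the functions $\varrho(\sqrt{x^2+y^2})$ with $\varrho\in\mathscr S$. Here $\mathscr S$ is the set of nonincreasing $\varrho\in C^2([0,+\infty))$ such that

- $\varrho=h$ on $[0,R_1]$ and $\varrho=0$ on $[R_2,+\infty)$, for some $0<R_1<R<R_2<2R$;
- $\varrho$ is concave on $(0,R)$ and convex on $(R,+\infty)$;
- $\varrho'(s)=\varrho'(2R-s)$ on $[0,2R]$, and $\varrho'(R)<-2h/R$.

The corner image is

$$f_2=h\chi_{(0,R)^2}\quad\text{on }\Omega_2=(-R,R)^2 .$$

Let $\mathscr P$ be the set of nondecreasing $\rho\in C^2(\mathbb R)$ such that

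- $\rho=0$ on $(-\infty,-1]$ and $\rho=1$ on $[1,+\infty)$;
- $\rho$ is convex on $(-1,0)$ and concave on $(0,1)$;
- $\rho'$ is even, and $1\le\rho'(0)\le2$.

The comparison class $\mathscr A_2$, denoted by $\mathscr Q$ in [10], consists of the functions

$$z_{\rho,\mu}(x,y)=\begin{cases}h\rho(2y/\mu),&x\ge\mu,\\ h\rho(2x/\mu),&x<\mu\le y,\\ h\rho\big(2-\tfrac2\mu\sqrt{(x-\mu)^2+(y-\mu)^2}\big),&x<\mu,\ y<\mu,\end{cases} \tag{2.2}$$

with $\rho\in\mathscr P$ and $0<\mu<R/2$.

Since $f_i$ is discontinuous, its energy for the datum $f=f_i$ is defined by

$$E(f_i)=\lambda\mathcal R(f_i),\qquad \mathcal R(f_i)=\lim_{n\to\infty}\mathcal R(g_n), \tag{2.3}$$

where $g_n\in\mathscr A_i$ and $g_n\to f_i$ almost everywhere. Lemma 3.2 will show that the limit exists and is the same for all such sequences.

Such sequences exist. Take $\rho\in\mathscr P$ with $\rho'(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and let $\mu\to0^+$ in the profile $h\rho((R-s)/\mu)\in\mathscr S$ or in $z_{\rho,\mu}$, respectively.

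## 3. Edge and corner contrast preservation by one energy inequality

Let $\psi$ satisfy A1–A2. Fix $i\in\{1,2\}$, write $(f,\Omega)=(f_i,\Omega_i)$, and take $g\in\mathscr A_i$. Then

$$g=\varrho(r),\qquad r=\operatorname{dist}(\cdot,C),$$

with $C$ and $\varrho$ as in the table. The table also defines a radius $a$, and lists the length $L$ of the curve $\{r=a\}\cap\Omega$.

| | $C$ | $\varrho(s)$ | $a$ | $L$ |
|---|---|---|---|---|
| disk | $\{(0,0)\}$ | the given profile | $R$ | $2\pi R$ |
| corner | $[\mu,+\infty)^2$ | $h\rho(2-2s/\mu)$ | $\mu$ | $2(R-\mu)+\pi\mu/2$ |

For the corner, this is (2.2) rewritten with $r=\sqrt{(\mu-x)_+^2+(\mu-y)_+^2}$.

In both cases the symmetry of $\varrho'$ gives $\varrho(a-t)+\varrho(a+t)=h$ for $0\le t\le a$, so half of the profile determines the rest. Set

$$d=|r-a|,\qquad q(t)=\varrho(a+t),\qquad w(t)=\varphi(-q'(t))\quad(t\ge0),\qquad m=-q'(0).$$

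The function $q$ is convex and nonincreasing, with $q(0)=h/2$ and $q=0$ on $[a,+\infty)$. Hence $0\le-q'\le m$. By A2, $w$ is a nonincreasing $C^1$ function with $w(0)=\varphi(m)$ and $w=0$ on $[a,+\infty)$. The definitions of the two classes give

$$m>\frac{2h}R\quad\text{(disk)},\qquad\qquad \frac{4h}R<m\le\frac{4h}\mu,\quad L>\Big(1+\frac\pi4\Big)R\quad\text{(corner)}. \tag{3.1}$$

We need three elementary facts about $d$. First, since $f$ takes only the values $0$ and $h$,

$$|g-f|\ge\min\{g,h-g\}=q(d). \tag{3.2}$$

Second, for $0<t\le a$ the band $\{d<t\}\cap\Omega$ has area $2Lt$. For the disk it is an annulus of area $4\pi Rt$. For the corner it consists of a quarter annulus of area $\pi\mu t$ and two rectangles, each of area $2t(R-\mu)$. Thus, for every continuous $G$ that vanishes on $[a,+\infty)$,

$$\int_\Omega G(d)\,\mathrm dx\mathrm dy=2L\int_0^aG(t)\,\mathrm dt. \tag{3.3}$$

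Third, the field $V=\psi(|\nabla g|)\nabla g$ vanishes near $C$, and outside $C$ it equals $-w(d)\nu$, where $\nu=\nabla r$ is a unit vector. It is continuous and piecewise $C^1$, so its Jacobian has no singular part. Let $S$ be the punctured plane for the disk and the sector $\{x<\mu,\ y<\mu\}$ for the corner. Put $\kappa=1/r$ on $S$ and $\kappa=0$ elsewhere. The field $\nu$ is radial on $S$ and constant on each straight strip. So, for a unit vector $\tau\perp\nu$, we have $\partial_\nu V=\pm w'(d)\nu$ and $\partial_\tau V=-\kappa w(d)\tau$. Therefore

$$-w'(d)\le\|\mathrm H_\psi(g)\|_{\mathrm F}\le-w'(d)+\kappa w(d)\qquad\text{a.e. in }\Omega. \tag{3.4}$$

These facts give the energy inequality for both images at once.

**Lemma 3.1.** *Let $\psi$ satisfy A1–A2, let $p\in[1,+\infty)$, and put $K=\dfrac{h^{p+1}}{2^pp(p+1)}$. Then, for $f=f_i$ and every $g\in\mathscr A_i$,*

$$E(g)\ge L\Big(2\lambda\varphi(m)+\frac Km\Big).$$

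*Proof.* Let

$$\Phi=\lambda w+\frac{q^{p+1}}{p(p+1)m}.$$

By (3.2), (3.4) and $-q'/m\le1$,

$$\lambda\|\mathrm H_\psi(g)\|_{\mathrm F}+\frac1p|g-f|^p\ \ge\ -\lambda w'(d)-\frac{q(d)^pq'(d)}{pm}\ =\ -\Phi'(d).$$

Since $\Phi(a)=0$, formula (3.3) gives $E(g)\ge2L\Phi(0)$, which is the assertion. ∎

We next identify the value with which this bound must be compared.

**Lemma 3.2.** *Let $\psi$ satisfy A1–A2. For every sequence $g_n\in\mathscr A_i$ converging to $f_i$ almost everywhere, the limit in (2.3) exists, and*

$$\mathcal R(f_1)=4\pi R,\qquad \mathcal R(f_2)=4R.$$

*Proof.* For $g\in\mathscr A_i$, let $\delta\in(0,a)$ be the solution of $q(\delta)=\delta$. Integrate (3.4), using (3.3) for $w'(d)$ and polar coordinates on $S$ for $\kappa w(d)$. This gives

$$0\le\mathcal R(g)-2L\varphi(m)\le4\pi\int_0^aw\,\mathrm dt\le4\pi(1+\psi(0))\,\delta, \tag{3.5}$$

where the last step uses $w\le1$ on $[0,\delta]$ and $w\le-\psi(0)q'$ on $[\delta,a]$. By (3.2), (3.3) and $-q'\le m$, we also have

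$$\int_\Omega|g-f|\,\mathrm dx\mathrm dy\ge2L\int_0^\delta q\,\mathrm dt\ge2R\delta^2,\qquad \frac h2\le q(\delta)+m\delta=(1+m)\delta .$$

Now take $g=g_n$. The integral on the left tends to zero by bounded convergence. Hence $\delta\to0$, $m\to+\infty$ and $\varphi(m)\to1$. For the disk, $L=2\pi R$. For the corner, $\mu\le4h/m\to0$, so $L\to2R$. The result follows from (3.5). ∎

In particular, the cost of either sharp image is independent of its contrast $h$. To state the thresholds, define for $\sigma>0$

$$M(\sigma)=\sup_{s\ge\sigma}s^2\big(\psi'(s)s+\psi(s)\big),\qquad N(\sigma)=\sup_{s\ge\sigma}\big(-s^2\psi'(s)\big).$$

Under A1–A3 both are finite, with $M(\sigma)>0$ and $N(\sigma)\ge0$.

**Theorem 3.1** (Theorems 3.1 and 3.2 of [10])**.** *Let $\psi$ satisfy A1–A3, let $p\in[1,+\infty)$, and set*

$$c_1=\frac{h^{p+1}}{2^{p+1}p(p+1)}\,\frac1{M(2h/R)},$$

$$c_2=\frac{(\pi-2)Rh^{p+1}}{2^pp(p+1)}\,\frac1{4RM(4h/R)+4h(4-\pi)N(4h/R)}.$$

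*If $i\in\{1,2\}$ and $0<\lambda<c_i$, then the model (2.1) with $f=f_i$ satisfies*

$$E(f_i)=\inf_{g\in\mathscr A_i}E(g).$$

*Moreover, $E(g)>E(f_i)$ for every $g\in\mathscr A_i$.*

*Proof.* By A2, $\varphi\to1$ and $\psi\to0$ at infinity. So for $m\ge\sigma$,

$$1-\varphi(m)=\int_m^\infty\varphi'\,\mathrm ds\le\frac{M(\sigma)}m,\qquad \psi(m)=-\int_m^\infty\psi'\,\mathrm ds\le\frac{N(\sigma)}m .$$

We insert these bounds and (3.1) into Lemma 3.1. For the disk,

$$E(g)\ge4\pi R\lambda+\frac{2\pi R}m\big(K-2\lambda M(2h/R)\big)>4\pi R\lambda .$$

For the corner, we have $2L\varphi(m)=4R\varphi(m)-(4-\pi)\mu m\,\psi(m)$, with $\mu m\le4h$ and $L>(\pi-2)R$. Hence

$$E(g)\ge4R\lambda+\frac1m\Big((\pi-2)RK-\lambda\big[4RM(4h/R)+4h(4-\pi)N(4h/R)\big]\Big)>4R\lambda .$$

In each case the strict inequality is exactly the condition $\lambda<c_i$. By Lemma 3.2, we have shown $E(g)>E(f_i)$.

Along the sequences given at the end of Section 2, the fidelity term tends to zero by bounded convergence. Thus $E(g_n)\to E(f_i)$, and the infimum equals $E(f_i)$. ∎

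For $\lambda<c_i$, no smoothing in $\mathscr A_i$ therefore improves on the sharp image. As in [10], the comparison is confined to these classes, and minimality among all images is not asserted.

**Remark 3.1.** The proof used only $L>(\pi-2)R$, while (3.1) gives $L>(1+\pi/4)R$. The factor $\pi-2$ in $c_2$ may thus be replaced by $1+\pi/4$, which enlarges the threshold by more than one half.

**Remark 3.2.** Comparing with smooth profiles through their maximal slope is the strategy of [12], and the symmetry of the profiles was introduced in [10]. The bound in Lemma 3.1 is also reached in [10], by combining (3.6) with (3.7), and (3.13) with (3.14), of that paper. Distance coordinates, differentiation in the normal and tangential directions, and the cancellation of curvature by symmetry appear in [8]. The splitting of the Frobenius norm behind (3.4) also appears in [9]. The area $2Lt$ is an elementary case of the classical tube formula [3].

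What is simplified here is the derivation, in three places.

- The pointwise bound by $-\Phi'(d)$ replaces the tangent constructions and weighted integrals of [10, Lemmas 3.2 and 3.4], whose counterpart in [8] is Lemma 4.3. It handles the regularizer in the same line.
- The corner needs no estimates of its own in Lemma 3.1, because (3.2) holds even where the half-height curve of $g$ leaves the jump set of $f_2$.
- The two tail integrals in the proof of Theorem 3.1 replace the monotonicity arguments in [10, Theorems 3.1 and 3.2], whose counterpart in [8] is in Theorem 4.4.

## 4. Conclusion

Under Assumptions A1–A3, we derived the edge and corner theorems of [10] from a single pointwise inequality and the area of a band. The argument covers every $p\in[1,+\infty)$ and the full symmetric comparison classes of that paper. It also shows that the energies of the two sharp images are well defined, recovers both thresholds, and enlarges the one for the corner.
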